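# Forecasting the Peak: The Complexity of Designing Social Network Sensors for Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

A good set of social sensors is one whose epidemic peaks before that of the population. Shao et al. posed the problem of choosing $k$ of $n$ people to maximize this lead time, and approached it through a proxy objective and heuristics. We study the problem itself, for peaks of daily incidence within a horizon of $H$ days.

Take any discrete-time SEIR model that allows a one-day latent period, and let 5% of an undirected network serve as sensors. For a large constant $H$ and every $\zeta>0$, it is NP-hard to tell whether a lead of $H/3$ days is available or no set leads by more than $n^{-1+\zeta}$ days.

We also give an algorithm that competes with every feasible set whose peak exceeds its later incidence by a margin $\delta$. For any fixed $\eta>0$, it loses at most $\eta H$ days, meets a $1-1/e$ fraction of the detection requirement up to an additive $\eta$, and runs in time $(en/k)^{O(1/\delta^2)}\,\mathrm{poly}(n,H)$. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal up to a constant factor, even for finding one day of lead.

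## 1 Introduction

If some group of people reliably peaks well ahead of an epidemic, can we find it? Christakis and Fowler [6] showed that friends of randomly chosen students can give early warning of the flu. Shao et al. [19] observed that this rule gives almost no warning on a synthetic city network, and formalized the task as *Peak Lead Time Maximization* (PLTM).

Because the peak is difficult to optimize, Shao et al. replaced it by the average infection time. They gave a bi-criteria approximation for that proxy, along with heuristics based on transmission trees and dominator trees. The heuristics do well in simulation, but none of these methods has a guarantee on the lead of the peak.

In this paper we determine how far such guarantees can go. Our lower bounds concern daily incidence in discrete-time SEIR models that allow a one-day latent period, with a large constant horizon $H$. Our contributions are:

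1. We give an algorithm for PLTM itself. It nearly matches the best lead attained with margin $\delta$, while relaxing the detection constraint by a factor of about $1-1/e$. At fixed accuracy it takes time $(en/k)^{O(1/\delta^2)}\mathrm{poly}(n,H)$ (Theorem 1).
2. We show that without a margin, PLTM is NP-hard to approximate within $n^{1-\zeta}$. This holds at the 5% budget used in [19], and extra sensors do not help (Theorem 2).
3. We show under randomized Gap-ETH that the exponent of our algorithm is optimal up to a constant factor, both for fixed $\delta$ and at fixed ratios $n/k$ (Theorem 3).
4. We show that both lower bounds persist, with a smaller lead relative to the horizon, when only single-peaked sensor curves earn credit (Theorem 4).

Section 2 gives background and Section 3 states the problem. Section 4 presents the algorithm and Section 5 the lower bounds. We discuss related work in Section 6 and conclude in Section 7.

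## 2 Background

### 2.1 Disease Model

Let $G=(V,E)$ be an undirected, unweighted network on $n$ people. A uniformly random *seed* is infected on day 0. A person infected on day $t$ independently draws a latent period $\lambda\ge1$ and an infectious period $\iota\ge1$ from a fixed, finitely supported law on pairs of integers. On each of the days $t+\lambda,\dots,t+\lambda+\iota-1$, that person infects each susceptible neighbor independently with probability $\beta>0$. All probabilities are rational constants.

Our lower bounds hold for every such model with $\Pr(\lambda=1)>0$. Our algorithm needs only a polynomial-time simulator.

### 2.2 Tools from Algorithms and Complexity

**Gap 3SAT.** Consider formulas with $M$ clauses of three literals, in which each variable occurs at most $B_0$ times. Call a formula *far* if every assignment violates at least $\gamma_0M$ clauses. For suitable constants $B_0$ and $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from far ones [4, 18].

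The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [9, 14] asserts that, for suitable $B_0,\gamma_0$ and some $c_0>0$, no randomized algorithm distinguishes them in time $O(2^{c_0M})$. The occurrence bound can be imposed by the linear-size reduction of [18].

**Dependent rounding** [20]. Given $x\in[0,1]^V$ with integer sum $k$, one can sample in polynomial time a set $S$ of size $k$ with $\Pr(v\in S)=x_v$. Its membership indicators are negatively correlated: for all $A\subseteq V$,
$$\Pr(A\subseteq S)\le\prod_{v\in A}x_v,\qquad \Pr(A\cap S=\emptyset)\le\prod_{v\in A}(1-x_v).$$
Chernoff bounds therefore apply to their sums [17].

**Small sample spaces.** Here a sample space is the uniform law on an explicitly listed multiset in $\{\pm1\}^d$. For fixed $\nu>0$, there is one of size $d^{O(1)}$ that gives every halfspace its uniform probability up to $\nu$ [2, 7]. There is also one of size $\mathrm{poly}(2^r,d,1/\theta)$ in which any $r$ coordinates are within $\ell^1$ distance $\theta$ of uniform [16]. Both can be constructed in time polynomial in these size bounds.

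## 3 Problem Formulation

Fix a horizon $H$. The *epicurve* $I_S(t)$, for $0\le t\le H$, is the fraction of $S$ infected on day $t$. Let $t_{pk}(S)$ be its first maximizer, or $H$ if the curve is identically zero, and put $t_{pk}=t_{pk}(V)$. Let $f(S)$ be the probability that someone in $S$ is infected by day $H$.

> **$(\epsilon,k)$-PLTM** [19]
>
> ***Given:*** a network $G$, a disease model, and $\epsilon,k,H$.
>
> ***Find:*** a set $S$ with $|S|=k$ and $f(S)\ge\epsilon$ that maximizes $L(S)=E[t_{pk}-t_{pk}(S)]$.

To measure how clearly a peak stands out, define
$$t^\delta(S)=\max\{t\le H: I_S(t)\ge \max I_S-\delta\},\qquad L_\delta(S)=E[t_{pk}-t^\delta(S)].$$
Let $\mathrm{OPT}_\delta$ be the maximum of $L_\delta$ over feasible sets. Note that $L_\delta\le L$, and that $L_\delta$ is non-increasing in $\delta$.

**Justification:** An early peak that is almost matched weeks later can be erased by a small reporting error. The benchmark $L_\delta$ counts the lead from the day after which the curve stays more than $\delta$ below its maximum. For a sharp peak it is close to $L$. In every outbreak,
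$$\|I_{S'}-I_S\|_\infty\le\delta/2\quad\Longrightarrow\quad t_{pk}(S')\le t^\delta(S),\tag{1}$$
since $I_S$ is at least $\max I_S-\delta$ at any maximizer of $I_{S'}$.

## 4 Proposed Approach

We guess a small sample of the best set, and use a linear program to find $k$ people whose curve follows that of the sample. The first lemma shows that the sample size need not grow with the horizon.

**Lemma 1.** *Let $I$ be a random curve with values in $[0,1]$ and $\sum_tEI(t)\le1$. Suppose each $rI(t)$ is a sum of independent or negatively correlated indicators. Then for all $u>0$,*
$$\Pr(\|I-EI\|_\infty>u)\le8e^{-ru^2/7}.$$

*Proof.* We may assume $u\le1$ and $ru^2\ge7$. We use the inequality $ye^{-ay}\le e^{-a}$ for $a,y\ge1$. Fix a day with mean $p$.

If $p\ge u/e^2$, the deviation probability is at most
$$2e^{-ru^2/(2p+2u/3)}\le2e^{-ru^2/(7p)}\le2p\,e^{-ru^2/7}.$$
Otherwise only an upward deviation is possible, and its probability is at most
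$$(ep/u)^{ru}\le e^2p\,u^{-1}e^{-ru}\le e^2p\,e^{-ru^2}.$$
Summing over days proves the lemma. ∎

**Theorem 1.** *For $\delta,\eta\in(0,1/2)$ and any feasible instance, a randomized algorithm running in time $(en/k)^{O(\delta^{-2}\log(1/\eta))}\mathrm{poly}(n,H)$ returns, with probability at least $2/3$, a set $S$ of size $k$ with*
$$L(S)\ge \mathrm{OPT}_\delta-\eta H,\qquad f(S)\ge(1-1/e)\epsilon-\eta.$$

*Proof.* Put $\theta=\eta/5$ and simulate $O(n/\theta^2)$ outbreaks. Hats denote averages over these outbreaks. By Hoeffding's inequality and a union bound over all sets, with probability at least $0.9$ the quantities $\hat f$, $\hat L/H$ and $\hat L_\delta/H$ are everywhere within $\theta$ of their true values. Assume this holds.

Let $r=\lceil C\delta^{-2}\log(1/\theta)\rceil$ for a large constant $C$. If $k\le r$, take all $\binom nk\le(en/k)^r$ sets as candidates. Otherwise, generate candidates by $\lceil12(n/k)^r/\theta\rceil$ independent trials of the following procedure.

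1. Draw a multiset $R$ of $r$ independent, uniformly random people.
2. For $x\in[0,1]^V$ with sum $k$, let $kI_x(t)$ be the total weight infected on day $t$. By linear programming, minimize
$$\Phi(x)=\hat E\big(\|I_x-I_R\|_\infty-\delta/8\big)_+\quad\text{subject to}\quad\hat E\min\Big(1,\sum_{v\text{ infected}}x_v\Big)\ge\epsilon-\theta.$$
3. Round the minimizer $x$ to a set $S$ by dependent rounding.

Call a candidate *admissible* if $\hat f\ge(1-1/e)\epsilon-2\theta$. Return the admissible candidate with the largest $\hat L$.

Let $S^*$ attain $\mathrm{OPT}_\delta$. It suffices to produce an admissible candidate with $\hat L\ge\hat L_\delta(S^*)-3\theta H$. When $k\le r$, the set $S^*$ is one.

When $k>r$, all draws of a trial lie in $S^*$ with probability $(k/n)^r$. Given this, Lemma 1 yields
$$E\,\Phi(1_{S^*})\le\int_{\delta/8}^\infty8e^{-ru^2/7}\,du\le\delta\theta/32.$$
The vector $1_{S^*}$ is feasible for the program. So with conditional probability at least $1/2$, we have $\Phi(x)\le\Phi(1_{S^*})\le\delta\theta/16$. Then $I_x$ and $I_{S^*}$ are both within $3\delta/16$ of $I_R$ in all but a $2\theta$ fraction of the outbreaks.

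Now consider the rounding. By Lemma 1, the expected fraction of outbreaks with $\|I_S-I_x\|_\infty>\delta/8$ is at most $\theta^2/2$. This fraction therefore exceeds $\theta$ with probability at most $\theta/2$.

Negative correlation and $1-e^{-y}\ge(1-1/e)\min(1,y)$ give $E\hat f(S)\ge(1-1/e)\epsilon-\theta$. Since $0\le\hat f\le1$, the set $S$ is admissible with probability at least $\theta$.

Hence, with probability at least $(k/n)^r\theta/4$, a trial gives an admissible $S$ whose curve is within $\delta/2$ of $I_{S^*}$ in all but a $3\theta$ fraction of the outbreaks. By (1), this is the required candidate. All trials fail with probability at most $e^{-3}$. ∎

## 5 Hardness Results

Fix a disease model with $\Pr(\lambda=1)>0$, and fix any $\epsilon\le0.99$.

**Theorem 2.** *There is a constant horizon $H$ such that, for every $\zeta>0$, it is NP-hard to distinguish the following cases on connected networks with $k=n/20$:*

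- *some feasible set has $L(S)\ge H/3$;*
- *every set of at least $k$ people has $L(S)\le n^{-1+\zeta}$.*

The lead of a given set can be estimated by simulation. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time selection method comes within a factor $n^{1-\zeta}$ of the best lead.

**Theorem 3.** *Assume randomized Gap-ETH. There are constants $H$ and $c'>0$ with the following property. Given $G,k,\delta$ and the promise $\mathrm{OPT}_\delta\ge H/3$, no randomized algorithm finds a set of at least $k$ people with $L(S)\ge1$*

*(a) in time $O(n^{c'/\delta^2})$, for any fixed, sufficiently small $\delta$; or*

*(b) in time $(n/k)^{c'/\delta^2}n^{O(1)}$, at any fixed ratio $n/k=10\cdot2^\ell$ with integer $\ell\ge1$.*

Theorem 1 with $\eta=1/4$ solves this task in time $(en/k)^{O(1/\delta^2)}n^{O(1)}$. In particular, with 5% of the population as sensors, the optimal dependence on the margin is $2^{\Theta(1/\delta^2)}$.

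Call a curve *single-peaked* if it is non-decreasing and then non-increasing.

**Theorem 4.** *For every fixed $D\ge1$, Theorems 2 and 3 hold with $H/3$ replaced by $D$ and with constants depending on $D$, even if the promised set is credited with positive lead only in outbreaks where its curve is single-peaked.*

One reduction proves all three theorems. We develop it by answering four questions:

1. How does a mixture of sensors encode an assignment? (Section 5.1)
2. How does the peak test a mixture? (Section 5.2)
3. Can an epidemic produce these curves? (Section 5.3)
4. How much lead time is available? (Section 5.4)

### 5.1 How does a mixture encode an assignment?

Start from a Gap 3SAT formula, and write true and false as $+1$ and $-1$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when
$$l_1+l_2+l_3-s_1-s_2=1\quad\text{for some }s_1,s_2\in\{\pm1\}.$$
Giving each clause two private slack unknowns yields a system $Az=\mathbf1$ in at most $5M$ unknowns. The operator norm of $A$ is at most $\sqrt{5B_0}$.

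Pad with unused unknowns to a total of $N=m\ell\le10M$. Divide the unknowns into $m$ *groups* of size $\ell$. Throughout, $m$ is at least a large constant. Let $E_i$ be the set of equations whose first slack unknown lies in group $i$, so that $|E_i|\le\ell$.

Let $\partial$ be the signed edge–vertex incidence matrix of an explicit 4-regular expander on the groups [1]. Thus $\partial\mathbf1=0$, and $\|\partial w\|=\Omega(\|w-\mathbf1\|)$ whenever $\sum_iw_i=m$.

A *block* $b=(i,a)$ consists of a group $i$ and a $\pm1$ assignment $a$ to it, extended by zeros to $\mathbb R^N$. Define
$$u_b=\frac a{\sqrt\ell},\qquad u_b'=\Big(\frac{Aa-1_{E_i}}{\sqrt\ell},\ \partial e_i\Big).$$
We place the two kinds of vectors on disjoint coordinates of $\mathbb R^d$, where $d=O(N)$.

A *mixture* gives the blocks weights $x_b\ge0$ with sum $m$. Write $w_i$ for the weight of group $i$, and put $U=\sum_bx_bu_b$ and $U'=\sum_bx_bu'_b$.

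**Lemma 2.** *There are an integer $B\ge1$ and $\gamma\in(0,1)$, depending only on $B_0$ and $\gamma_0$, such that:*

*(i) Each $u_b$ and $u_b'$ has norm at most $B$. Each group uses at most $B\ell$ coordinates, and each coordinate is used by at most five groups.*

*(ii) Every mixture has $\|w\|\le Z$, where $Z=\sqrt m+B\|U'\|$.*

*(iii) If the formula is satisfiable, there is a* true mixture*, with weight 1 on one block of each group, for which $U'=0$ and $U$ has exactly $N$ nonzero entries, all equal to $\pm\ell^{-1/2}$.*

*(iv) If the formula is far, every mixture has $\|U\|\le(1-\gamma)\sqrt m+B\|U'\|$.*

*Proof.* Part (i) follows from the sparsity of $A$ and $\partial$. For (iii), take the blocks of a solution of $Az=\mathbf1$. Expansion gives $\|w-\mathbf1\|=O(\|U'\|)$, which proves (ii).

For (iv), put $y=\sqrt\ell\,U\in\mathbb R^N$ and $Q=\sqrt\ell\,\|U'\|$. Then
$$\|Ay-\mathbf1\|\le Q+\Big\|\sum_i(w_i-1)1_{E_i}\Big\|=O(Q).$$
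Let $y'$ be $y$ clipped to $[-1,1]^N$. Entries of $y$ in group $i$ have absolute value at most $w_i$, so $\|y-y'\|\le\sqrt\ell\,\|w-\mathbf1\|=O(Q)$.

Let $z\in\{\pm1\}^N$ be a sign vector of $y'$. Since the formula is far, with $c_1=\sqrt{\gamma_0/10}$ we have
$$c_1\sqrt N\le\|Az-\mathbf1\|\le C_1Q+\sqrt{5B_0}\,\|z-y'\|$$
for a constant $C_1$. If $C_1Q>c_1\sqrt N/2$, then $\|y'\|\le\sqrt N=O(Q)$. Otherwise
$$N-\|y'\|^2\ge\|z-y'\|^2\ge c_1^2N/(20B_0),$$
so $\|y'\|\le(1-\gamma)\sqrt N$ with $\gamma=c_1^2/(40B_0)$. In both cases $\|y\|\le(1-\gamma)\sqrt N+O(Q)$. Divide by $\sqrt\ell$. ∎

### 5.2 How does the peak test a mixture?

We give each mixture a random, nearly flat curve. A large $\|U\|$ will favor an early peak, and a large $\|U'\|$ will force a late one. The tests are random signed sums, whose size is about $\sqrt m$ out of a total weight $m$. This is why a margin $\delta$ can encode about $1/\delta^2$ choices.

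**Constants.** Choose an integer $\tau\ge\max(5,4/\gamma)$, and let $p$ be the probability that a standard normal variable exceeds $\tau+2$. Put $\nu=10^{-7}p$. Since $\log p\sim-\tau^2/2$, we can take $\tau$ so large that
$$\exp\big(-(1+\gamma/2)^2\tau^2/2\big)\le\nu.\tag{2}$$
Set $T=\lceil10/p\rceil$ and $\Lambda=10\tau B$. Then $T\le11/p$ and $(7/8)^T\le\nu$.

We use two designs. The *large-lead* design has $\kappa=1/200$, and the *single-peak* design has $\kappa=1/T$. Let $W$ be a sufficiently large constant multiple of $200T^2$. Curves will be supported on *slots* $j=-W,\dots,W$. The slot $P=W-2\kappa W$ is reserved for the population's peak. Finally, let $\rho$ be a large integer, chosen in Lemma 3, and let $\mathrm{clip}$ denote truncation to $[-\rho,\rho]$.

**Random signs.** We need a sample space $\mathcal D$ on $\{\pm1\}^d$ with two properties:

- every halfspace has its uniform probability up to $\nu$;
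- any $2B\ell$ coordinates are within $\ell^1$ distance $1/(\rho^2N)$ of uniform.

Take the coordinatewise product of independent samples from the two spaces in Section 2.2. Conditioning on either factor shows that both properties survive. The size of $\mathcal D$ is $2^{O(\ell)}N^{O(1)}$.

**Profiles.** Draw $\sigma=(\sigma_1,\dots,\sigma_T,\sigma_1',\dots,\sigma_T')$ with independent components from $\mathcal D$, and put
$$X_i=\sum_bx_b\,\mathrm{clip}\langle u_b,\sigma_i\rangle,\qquad X_i'=\sum_bx_b\,\mathrm{clip}\langle u_b',\sigma_i'\rangle.$$
Let $\psi_i$ equal $1$ at slot $W-2i+2$, equal $-1$ at slot $W-2i+1$, and vanish elsewhere. Define
$$h(j)=\Lambda\sum_{i=1}^T\psi_i(j)X_i'+\begin{cases}\displaystyle\sum_{i=1}^T\psi_i(-j)X_i+\tau\sqrt m\Big(1_{j>P}-\frac{2\kappa W}{2W+1}\Big)&\text{(large-lead)},\\[3mm]-\dfrac jW\,(X_1-\tau\sqrt m)&\text{(single-peak)}.\end{cases}$$
With $s=1/(\rho+\tau+\Lambda\rho)$, the *profile* of the mixture is
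$$\Pi_x(j)=\frac{1+s\,h(j)/m}{2W+1}.$$

We have $\sum_jh(j)=0$ and $|h|\le m/s$. So $\Pi_x$ is a probability vector with entries at most $2/(2W+1)$. It is affine in $x$, so $\Pi_x=\sum_b(x_b/m)\Pi_b$, where $\Pi_b$ is the profile of the mixture concentrated on $b$. Put
$$\delta=\frac c{\sqrt m},\qquad c=\frac s{20W(2W+1)}.$$
A difference of $\sqrt m/(2W)$ in $h$ is then a difference of $10\delta$ in $\Pi_x$.

**Lemma 3.** *For a sufficiently large constant $\rho$, every mixture has the following property with probability at least $1-\nu$. For all $i$, both $|X_i-\langle U,\sigma_i\rangle|$ and $|X_i'-\langle U',\sigma'_i\rangle|$ are at most $\xi=Z/(4\Lambda W)$.*

*Proof.* Let $g_b=\langle u_b,\cdot\rangle-\mathrm{clip}\langle u_b,\cdot\rangle$. Under uniform signs, $g_b$ has mean zero because it is odd. Also
$$Eg_b^2\le E\langle u_b,\cdot\rangle^4/\rho^2\le3B^4/\rho^2.$$
Let $G_i$ be the sum of $x_bg_b$ over the blocks of group $i$. By Lemma 2(i), each nonconstant Fourier character occurs in at most five of the $G_i$. Parseval's identity and Cauchy–Schwarz give
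$$E\Big(\sum_iG_i\Big)^2\le5\sum_iEG_i^2\le15B^4\|w\|^2/\rho^2.$$

Each product $g_bg_{b'}$ depends on at most $2B\ell$ signs and has absolute value at most $B^3\ell$. Passing to $\mathcal D$ therefore adds at most $m^2B^3\ell/(\rho^2N)=B^3m/\rho^2$. By Lemma 2(ii), the second moment under $\mathcal D$ is at most $16B^4Z^2/\rho^2$.

The same argument applies to the $u_b'$. By Markov's inequality, the total failure probability is at most $512TB^4\Lambda^2W^2/\rho^2$, which is at most $\nu$ for large $\rho$. ∎

Call a profile *early* if its maximum over the first $2T$ slots exceeds every later value by at least $10\delta$.

**Lemma 4.** *(a) If the formula is far, every mixture satisfies, with probability at least $1-\kappa/1000$,*
$$\max_{j>P}\Pi_x(j)\ge\max_{j<P}\Pi_x(j)+10\delta.$$

*(b) Suppose the formula is satisfiable, and take the true mixture. In the large-lead design, its profile is early with probability at least $0.99$. In the single-peak design, with probability at least $0.99p$, its profile decreases by at least $10\delta$ at every step, and in particular is early.*

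*Proof.* Put $\Gamma=\Lambda\max_i|X_i'|$. Let $Y=\max_i|X_i|-\tau\sqrt m$ in the large-lead design, and $Y=X_1-\tau\sqrt m$ in the single-peak design.

(a) We first note that
$$\max_{j>P}h(j)-\max_{j<P}h(j)\ \ge\ \Gamma-\max_{\kappa\le y\le2}yY.\tag{3}$$
In the large-lead design, the left side equals $\Gamma-Y$. In the single-peak design, take a slot $j'>W-2T$ at which the first term of $h$ equals $\Gamma$. For every $j<P$, we have $h(j')-h(j)=\Gamma-(j'-j)Y/W$ and $\kappa W\le j'-j\le2W$.

We now exclude three kinds of event.

- By Hoeffding's inequality, (2) and the halfspace property, each event $\pm\langle U,\sigma_i\rangle>(1+\gamma/2)\tau\|U\|$ has probability at most $2\nu$. We exclude all $2T$ of them in the large-lead design. In the single-peak design we exclude only the one with $i=1$ and sign $+$.
- Under uniform signs, the Paley–Zygmund inequality gives $|\langle U',\sigma_i'\rangle|\ge\|U'\|/2$ with probability at least $3/16$. Under $\mathcal D$ the probability is at least $3/16-2\nu\ge1/8$. We exclude failure for all $i$, which has probability at most $\nu$.
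- We exclude failure of Lemma 3.

The excluded probability is at most $(4T+2)\nu$ in the large-lead design and $4\nu$ in the single-peak design. In each case it is at most $\kappa/1000$.

On the remaining event, Lemma 2(iv) and $\gamma\tau\ge4$ give
$$Y\le-2\sqrt m+2\tau B\|U'\|+\xi,\qquad\Gamma\ge5\tau B\|U'\|-\Lambda\xi.$$
The right side of (3) is therefore at least
$$2\kappa\sqrt m+\tau B\|U'\|-(\Lambda+2)\xi\ \ge\ 2\kappa Z-\frac Z{2W}\ \ge\ \frac{\sqrt m}{2W}.$$

(b) Here $Z=\sqrt m$, and the event of Lemma 3 gives $\Gamma\le\sqrt m/(4W)$. Since $N\ge m$ is large, the central limit theorem and the halfspace property give
$$\Pr\big(\langle U,\sigma_i\rangle\ge(\tau+2)\sqrt m\big)\ge p-2\nu.$$
Consider the event that $Y\ge\sqrt m$ and $\Gamma\le\sqrt m/(4W)$.

In the large-lead design, it has probability at least $1-(1-p+2\nu)^T-\nu\ge0.99$. On it, the maximum of $h$ over the first $2T$ slots exceeds all later values by at least $Y-\Gamma\ge\sqrt m/2$.

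In the single-peak design, it has probability at least $p-3\nu\ge0.99p$. On it, $h(j)-h(j+1)\ge Y/W-2\Gamma\ge\sqrt m/(2W)$ at every step. ∎

### 5.3 Can an epidemic produce these curves?

A sensor set may contain arbitrary parts of blocks. We must ensure that such a choice still behaves like a mixture.

**Cells and schedules.** Give each block $J=\lceil1000/(\kappa c^2)\rceil$ *cells*. Choose a prime $q$ between the number $2^\ell mJ$ of cells and twice that number, so that $q\ge1000/\delta^2$. Index the cells by distinct elements of $\mathbb F_q$.

For each $\sigma$ and each block $b$, partition $\mathbb F_q$ into parts indexed by the slots, with relative sizes within $\delta$ of $\Pi_b(j)$. A triple $(\sigma,\alpha,\alpha')$ with $\alpha,\alpha'\in\mathbb F_q$ defines a *schedule*: cell $z$ takes the slot whose part, in the partition of its block, contains $\alpha z+\alpha'$. For a uniform triple, the slots of different cells are pairwise independent given $\sigma$.

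Suppose the cells carry weights $\mu_z\in[0,1/(mJ)]$ with total $\mu\in(0,1]$. Let $F(j)$ be the weight scheduled in slot $j$, and let $x$ be the mixture $x_b=(m/\mu)\sum_{z\in b}\mu_z$. Given $\sigma$, the mean of $F(j)$ is within $\delta$ of $\mu\Pi_x(j)$, and
$$\sum_j\mathrm{Var}\,F(j)\le\sum_z\mu_z^2\le\frac1{mJ}.$$
Hence
$$\Pr\big(\|F-\mu\Pi_x\|_\infty>\delta+u\big)\le\frac1{mJu^2}.\tag{4}$$
For $u=\delta$, the right side is at most $\kappa/1000$.

Call a schedule *crowded* if it puts more than a tenth of all cells in one slot. By (4) with uniform weights, at most a $\kappa/1000$ fraction of triples are crowded. The *penalty schedule* puts every cell in slot $W$.

For each triple, create twenty *districts*. One carries the penalty schedule. The other nineteen carry the schedule of the triple, or the penalty schedule if the triple is crowded.

**The network.** Call cells and districts *terminals*. Join every pair of terminals by a private path of the following length.

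| Pair | Length |
|---|---|
| two cells | $2W$ |
| two districts | $3W+P$ |
| a district and a cell that it schedules in slot $j$ | $3W+j$ |

All lengths lie in $[2W,4W]$, so they are also the distances between terminals.

Let this graph have $n_0$ nodes. Replace each node by a *class* of $n_0$ people, called *connectors*, and join adjacent classes completely.

Fix an integer $\omega\ge3$. Give each cell $K=n_0^\omega$ *members*, and put
$$k=mJK,\qquad n=10\cdot2^\ell k.$$
Bring the population up to $n$ by giving all districts the same number of *residents*. Fewer than $n_0$ people are left over, and we add them to one class. Each member or resident is joined to the whole class of its terminal and to nobody else.

The construction is deterministic, and its size and running time are $2^{O(\ell)}N^{O(1)}$. Members make up a tenth of the population, and residents make up at least $0.89$ of it.

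There are at most $2n_0^2\le\delta k/2$ connectors. A cell has $k/(mJ)\le\delta k/2$ members, and a district has at most $n/(20q^2)\le\delta k/2$ residents. Call the connectors and the people of the seed's terminal *strays*. Thus there are at most $\delta k$ strays.

**Lemma 5.** *Outside an exceptional event of probability at most $3n^{-1+2/\omega}$, the seed is a member or resident, and every member or resident of another terminal is infected on day $\lambda+1+\Delta$. Here $\lambda$ is the seed's latent period and $\Delta$ is the distance between the two terminals.*

*Proof.* The seed is a connector with probability at most $2n_0^2/n\le2n^{-1+2/\omega}$. Suppose it is not. Nobody else is infected before day $\lambda$, and each transmission takes at least a day. So no one is infected earlier than stated.

Draw all latent periods and transmission attempts in advance. Except with probability $e^{-\Omega(n_0)}$, the seed infects a set $C_0$ of at least $\beta n_0/2$ people in its terminal's class on day $\lambda$.

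Say that a person *reaches* a neighbor if that person's latent period is 1 and the first attempt on that neighbor succeeds. For a fixed target, these events are independent across a class and have probability $\beta\Pr(\lambda=1)>0$. So, except with probability $O(nn_0)e^{-\Omega(n_0)}$, every neighbor of a class is reached from that class, and every neighbor of $C_0$ is reached from $C_0$. The infection then advances one step each day. Since $n\le10n_0^{\omega+1}$ and $n_0$ is large, these failure probabilities total at most $1/n$. ∎

We identify slot $j$ with day $\lambda+1+3W+j$. Set $H=4W+\lambda_{\max}+1$, where $\lambda_{\max}$ is the longest possible latent period. For large $W$ we have $H\le4.1W$.

### 5.4 How much lead time is available?

**Lemma 6.** *For all sufficiently large formulas, the following hold.*

*(a) If the formula is satisfiable, some set $S^*$ has $|S^*|=k$ and $f(S^*)\ge0.99$. In the large-lead design, $L_\delta(S^*)\ge H/3$. In the single-peak design, $L_\delta(S^*)\ge pW$, even if positive lead is credited only to single-peaked curves.*

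*(b) If the formula is far, every set with $|S|\ge k$ has $L(S)\le1/4$. If also $\ell=1$, then $L(S)=O(n^{-1+2/\omega})$.*

*Proof.* We compute as though the timing of Lemma 5 always held. This changes expected leads by $O(Hn^{-1+2/\omega})$.

In the satisfiable case, let $S^*$ consist of all members of the blocks of the true mixture. It has $k$ people, and Lemma 5 gives $f(S^*)\ge0.99$.

*Member seeds.* All members who are not strays are infected in slot $-W$, and they make up more than $0.09$ of the population. The fraction of districts that schedule the seed's cell in any given slot is at most
$$\frac1{20}+\frac{\kappa}{1000}+\frac2{2W+1}+\delta<0.06.$$
So the population peaks in slot $-W$.

A set of at least $k$ people has incidence at most $\delta$ before that slot, and at least $(1-\delta)/(2W+1)>\delta$ in some slot. Its lead is therefore at most zero. The set $S^*$ has incidence at least $1-\delta$ in slot $-W$, so $t^\delta(S^*)=t_{pk}$.

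*Resident seeds.* The seed's district is uniformly random, and the population peaks in slot $P$. We treat the two parts of the lemma in turn.

(a) All of $S^*$ is infected within the slots, so its maximum incidence exceeds $\delta$. Hence $t_{pk}-t^\delta(S^*)\ge-2\kappa W$ in every district.

Put $p_*=1$ in the large-lead design and $p_*=p$ in the single-peak design. In both, $\kappa\le p_*/10$. By Lemma 4(b) and (4), a fraction of at least
$$0.95\,(0.99p_*-2\kappa/1000)\ge0.94p_*$$
of the districts carry the schedule of a triple whose profile is early and within $2\delta$ of $I_{S^*}$. In those districts $t^\delta(S^*)$ lies in the first $2T$ slots, so
$$t_{pk}-t^\delta(S^*)\ge P+W-2T\ge1.98W.$$
In the single-peak design we count only the decreasing profiles of Lemma 4(b). For these, $I_{S^*}$ decreases across the slots and vanishes outside them, so it is single-peaked.

The mean over resident seeds is at least $(0.94\cdot1.98-0.2)p_*W>1.66p_*W$. Such seeds have probability at least $0.89$, so $L_\delta(S^*)\ge1.4p_*W$. Since $H\le4.1W$, this proves (a).

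(b) Let $\mu_z$ be the fraction of $S$ that lies in cell $z$, and let $\mu=\sum_z\mu_z$. Since $|S|\ge k$, we have $\mu_z\le1/(mJ)$.

Suppose first that $\mu\ge0.6$. Under the penalty schedule, $S$ peaks in slot $W$ and has lead $-2\kappa W$.

For the other schedules we apply Lemma 4(a) and (4). For all but a $2\kappa/1000$ fraction of triples, some slot after $P$ has $F\ge4\delta$ and exceeds the value of $F$ in every slot before $P$ by at least $6\delta-4\delta=2\delta$. Strays contribute at most $\delta$, so $S$ does not peak before $P$. The mean lead is thus at most
$$-\frac{2\kappa W}{20}+\frac{2\kappa H}{1000}<0.$$

Suppose next that $\mu<0.6$. The residents in $S$ then give incidence at least $0.4-\delta$ in slot $P$. An earlier peak requires $F(j)\ge0.4-2\delta$ for some $j<P$. This is impossible if $\mu=0$ or under the penalty schedule. Otherwise, by (4) with $u=1/4$, it has probability at most $16/(mJ)$. The mean lead is at most $16H/(mJ)\le16H\delta^2<1/10$.

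If $\ell=1$, this last event cannot occur at all. There are only $2k$ members, and no district puts more than a tenth of them in a slot before $P$. So $F(j)\le0.2$ for $j<P$, and the mean lead is at most zero. ∎

*Proof of Theorem 2.* Use the large-lead design with $\ell=1$ and $\omega>2/\zeta$. The construction takes polynomial time and has $k=n/20$. Apply Lemma 6 and $L\ge L_\delta$. ∎

*Proof of Theorem 3.* Use the large-lead design with $\omega=3$. Run the supposed algorithm for its allotted time, and check the size of its output. Then estimate the lead of the output to within $1/4$ by $O(H^2)$ simulations. By Lemma 6, a constant number of repetitions distinguishes satisfiable formulas from far ones. It remains to bound the time.

(a) Given the fixed margin $\delta$, take $m=\lfloor c^2/\delta^2\rfloor$ and $\ell=N/m$. The margin $c/\sqrt m$ of the construction is at least $\delta$, so satisfiable formulas meet the promise. Since $n=2^{O(\ell)}N^{O(1)}$, the total time is $2^{O(c'N+N/m)}$ times a polynomial in $N$. The constant in this exponent does not depend on $\delta$.

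(b) Given the fixed $\ell$, take $m=N/\ell$ and margin $c/\lceil\sqrt m\rceil$. Now $n=N^{O(1)}$ and $\log(n/k)=O(\ell)$. The total time is $2^{O(c'N)}$ times a polynomial in $N$. The constant in this exponent does not depend on $\ell$.

Since $N\le10M$, both bounds contradict Gap-ETH when $c'$ is small enough and, in (a), $\delta$ is small enough. ∎

*Proof of Theorem 4.* Repeat the two proofs with the single-peak design and $W\ge D/p$. ∎

## 6 Related Work

Christakis and Fowler [6] introduced friends as sensors, and Shao et al. [19] formulated PLTM. Provable results on sensor selection have concerned other objectives. Leskovec et al. [11] treat submodular measures of detection, and Heavey et al. [10] give hardness and bi-criteria results for detection delay. Mishra et al. [15] maximize information about outbreak size, and name time to peak as a direction for future work. We know of no earlier approximation guarantee or hardness result for PLTM.

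Our algorithm adapts established techniques. Guessing a sample, solving a linear program and rounding is the exhaustive sampling method of Arora, Karger and Karpinski [3]. Small samples from mixtures also underlie the work of Lipton, Markakis and Mehta [12], and the mixture selection framework of Cheng et al. [5].

The closest lower bound is due to Diakonikolas, Kane and Manurangsi [8]. They show under Gap-ETH that proper agnostic learning of $d$-dimensional halfspaces with $\ell^\infty$ margin $\gamma$ takes time $d^{\Omega(1/\gamma^2)}$. The idea of checking many constraints with one random signed sum, which produces the square in the exponent, appears in their work. Grouping variables into large alphabets is standard in Gap-ETH reductions; see, for example, [13]. For PLTM, the tests must also be carried out by the peak of an undirected epidemic, withstand arbitrary subsets of the population, work at constant $n/k$, and leave essentially no lead on far instances. Sections 5.2–5.4 provide these steps.

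## 7 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time refinement of infection-time, transmission-tree or dominator methods can guarantee a useful share of the best peak lead on all networks. A guarantee becomes possible once the peak has a margin $\delta$. Under randomized Gap-ETH, its cost at fixed accuracy is $(n/k)^{\Theta(1/\delta^2)}$, up to polynomial factors, in the regimes of Theorem 3.

Our hard networks have high degrees and a very large constant horizon, so they do not contradict the experiments in [19]. Our results also concern the peak of raw daily incidence, whereas those experiments first fit a logistic curve. The complexity of the fitted objective, and of PLTM on bounded-degree networks, remains open.
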